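\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Snap}{\mathcal{S}}
\newcommand{\Acc}{\widetilde{\mathcal{S}}}
\newcommand{\Nodes}{\mathcal{N}}
\newcommand{\POD}{\operatorname{POD}}
\newcommand{\MPOD}{\overline{\operatorname{POD}}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\bar d}

\title{Hierarchical Approximate Proper Orthogonal Decomposition\\ with Depth-Independent Mode Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

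\begin{document}

\maketitle

\begin{abstract}
The Hierarchical Approximate Proper Orthogonal Decomposition (HAPOD) of Himpe, Leibner and Rave
compresses a snapshot set to a prescribed accuracy by a tree of small truncated singular value decompositions.
Its main theorem tightens the local accuracy by the square root of the depth of the tree.
Hence the depth must be known in advance, and the number of intermediate modes can grow with it.
This work removes the depth from the theorem, for arbitrary trees and arbitrary data.
Only the local tolerances are changed: they are chosen deterministically during the computation,
from a small matrix that records the age of the retained modes.
The guarantees for the final error and the final number of modes stay the same.
A node keeps at most $2k$ modes whenever its snapshots have a $k$-dimensional approximation
that beats the target accuracy by a factor of order $\log k$.
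We determine, up to constants, exactly which functions of $k$ can replace this logarithm.
For incremental trees we also prove a bound by Kolmogorov widths without any logarithm.
\end{abstract}

\section{Introduction}

Many reduced order models are built by extracting a low-dimensional space from a large collection of solution snapshots.
The standard tool is the Proper Orthogonal Decomposition (POD) \cite{sirovich},
which amounts to a truncated singular value decomposition (SVD) of the snapshot matrix.
When this matrix is too large to be stored, the snapshots have to be compressed while they are being produced.

The Hierarchical Approximate POD (HAPOD) of Himpe, Leibner and Rave \cite{hlr} does this along a rooted tree.
Each node computes a POD of its input and hands the scaled dominant modes to its parent.
The method reads the data once, is driven by a target error $\eps^*$ instead of a target rank,
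and is part of current model reduction software \cite{pymor}.
Write $\md_k$ for the root mean square error of the best $k$-dimensional approximation of a snapshot set,
fix $0\le\omega\le1$, and put $\delta=\sqrt{1-\omega^2}\,\eps^*$.
By \cite[Theorem~3.5]{hlr}, the HAPOD reaches the mean error $\eps^*$ with no more final modes
than an exact POD needs for the error $\omega\eps^*$.
Memory, communication and work, however, are governed by the numbers $N_\alpha$ of modes at the intermediate nodes $\alpha$.
For these the theorem gives
\begin{equation}\label{eq:old}
 N_\alpha\le\min\Bigl\{k\ge0\Bigm|\md_k(\Acc_\alpha)\le\frac{\delta}{\sqrt{L-1}}\Bigr\},
\end{equation}
where $\Acc_\alpha$ consists of the snapshots below $\alpha$ and $L$ is the depth of the tree.
In an incremental computation, $L$ is the number of data blocks.
If $\md_k$ decays like $k^{-\nu}$, then \eqref{eq:old} grows like $L^{1/(2\nu)}$,
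and this growth does occur (Section~\ref{sc:ex-decay}).

Other worst-case analyses of repeated truncation also depend on the number of steps.
Iwen and Ong \cite{iwen} bound the error of a hierarchical SVD of fixed rank with a factor that is exponential in the depth.
For the incremental SVD of Brand \cite{brand}, error estimates that accumulate over the updates
are given in \cite{fareed,li}.
Zhang \cite{zhang} improves the accumulation in the operator norm from $n$ to $\sqrt n$ for $n$ updates
and shows that this rate is attained.
Examples on which truncation to a fixed rank fails are reported in \cite{desai}.

Bounds without such a dependence are known for different algorithms with a prescribed size.
Among these are randomized linear sketches \cite{tropp} and, closest to the present work,
the deterministic Frequent Directions sketch \cite{liberty,glpw}, which can be merged along any tree.
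Frequent Directions and its variants \cite{desai} obtain their guarantees by altering the retained singular values,
so they are not instances of the HAPOD.
Dyadic Block Sketching \cite{wen} doubles the size of such a sketch in order to meet a prescribed covariance error.
Its size is bounded through the rank and the Frobenius norm of the data, and not through the decay of $\md_k$.

The main contribution of this work is a choice of local tolerances for the otherwise unchanged HAPOD
that keeps both final guarantees of \cite{hlr} and replaces \eqref{eq:old}, on every tree, by
\begin{equation}\label{eq:new}
 N_\alpha\le2\min\Bigl\{k\ge0\Bigm|\md_k(\Acc_\alpha)\le\frac{\delta}{12\,(1+\ln(2k+2))}\Bigr\}.
\end{equation}
The depth, the total number of snapshots and the rank $k$ need not be known.
Our general statement, Theorem~\ref{thm:main}, contains both \eqref{eq:old} and \eqref{eq:new} as special cases.
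On incremental trees, a variant keeps fewer than $16k$ modes if the Kolmogorov $k$-width of the data
is at most $\delta/5$ (Theorem~\ref{thm:incremental}).
We also show that the tolerances have to depend on the data,
and that the logarithm in \eqref{eq:new} cannot be replaced by a constant (Theorem~\ref{thm:sharp}).
A by-product is a constant-factor error bound for deterministic repeated truncation with $O(k)$ retained modes
on arbitrary trees (Corollary~\ref{cor:cap}). We are not aware of an earlier bound of this kind.

Two ideas are borrowed from the streaming literature.
The analysis of Frequent Directions \cite{liberty,glpw} uses the fact that energy removed evenly from $m$ directions
lies mostly outside any space of dimension $k\ll m$. We apply a version of this to an auxiliary operator.
The Lossy Counting algorithm for frequent items \cite{manku} leaves its counters intact
and deletes those that have become small relative to their age.
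Singular vectors, unlike items, are mixed in every step.
The new ingredient is a matrix-valued age, together with an expiry criterion that withstands this mixing.

Section~\ref{sc:pod} fixes the notation for the POD.
The method and its analysis follow in Section~\ref{sc:hapod}, and Section~\ref{sc:examples} works out two examples.

\section{Proper Orthogonal Decomposition}\label{sc:pod}

Throughout, $V$ is a real Hilbert space and $P_X$ is the orthogonal projection onto a finite-dimensional subspace $X$.
Linear maps $\R^n\to V$ are treated as matrices with columns in $V$.
We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm, $e_j$ for the canonical basis vectors
and $\preceq$ for the order of self-adjoint operators. Arithmetic is assumed to be exact.

\begin{definition}[POD]
Let $\Snap$ be a finite multiset in $V$. Let $\sigma_1\ge\sigma_2\ge\dots$ and $\varphi_1,\varphi_2,\dots$
be the singular values and left singular vectors of the matrix whose columns are the elements of $\Snap$.
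Put $\tau_k(\Snap):=\sum_{j>k}\sigma_j^2$. For $\eps\ge0$ let
\[
 \POD(\Snap,\eps):=\{(\sigma_j,\varphi_j)\}_{j=1}^N,\qquad N:=\min\{k\ge0\mid\tau_k(\Snap)\le\eps^2\},
\]
and let $\MPOD(\Snap,\eps):=\POD(\Snap,\sqrt{|\Snap|}\,\eps)$.
\end{definition}

We use the classical optimality property of the SVD in the following form.

\begin{theorem}[Schmidt, Eckart--Young \cite{eckart}]\label{thm:ey}
For every $k\ge0$,
\[
 \tau_k(\Snap)=\min_{\dim X\le k}\ \sum_{s\in\Snap}\|s-P_Xs\|^2 .
\]
\end{theorem}

\begin{remark}
For nonempty $\Snap$, the mean error of the POD and the Kolmogorov width are
\[
 \md_k(\Snap):=\Bigl(\frac{\tau_k(\Snap)}{|\Snap|}\Bigr)^{1/2},\qquad
 d_k(\Snap):=\min_{\dim X\le k}\ \max_{s\in\Snap}\|s-P_Xs\| .
\]
Thus $|\MPOD(\Snap,\eps)|=\min\{k\mid\md_k(\Snap)\le\eps\}$.
By Theorem~\ref{thm:ey}, $\md_k(\Snap')\le d_k(\Snap)$ for all nonempty $\Snap'\subseteq\Snap$.
\end{remark}

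\section{HAPOD with Adaptive Tolerances}\label{sc:hapod}

Section~\ref{sc:def} describes the steps by which a node selects its tolerance,
and Section~\ref{sc:schedules} arranges them into three schedules.
The results are stated in Section~\ref{sc:main}, discussed in Section~\ref{sc:benefits}
and proved in Section~\ref{sc:proofs}. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[h]\centering
\begin{tabular}{ll@{\qquad}ll}
 $\rho$, $L$ & root and depth of the tree & $B_\alpha$ & scaled output modes of $\alpha$\\
 $L(\alpha)$ & level of $\alpha$ & $N_\alpha$ & number of output modes\\
 $\Nodes(\alpha)$ & $\alpha$ and its descendants & $M_\alpha$ & age matrix of the output\\
 $\Snap_\alpha$ & input vectors of $\alpha$ & $c_\alpha(m)$ & charges at size $m$ in $\Nodes(\alpha)$\\
 $\Acc_\alpha$ & snapshots below $\alpha$ & $f_\alpha$ & plain truncations in $\Nodes(\alpha)$
\end{tabular}
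\caption{Recurring symbols.}\label{tab:notation}
\end{table}

\subsection{Definition of the Adaptive HAPOD}\label{sc:def}

Let a finite multiset $\Snap\subseteq V$ be partitioned into nonempty blocks,
one for each leaf of a finite tree with root $\rho$.
The level $L(\alpha)$ is $1$ for a leaf, and otherwise exceeds the largest level of a child of $\alpha$ by one.
The depth is $L:=L(\rho)$.
We write $\Nodes(\alpha)$ for the set consisting of $\alpha$ and its descendants,
and $\Acc_\alpha$ for the union of the blocks at the leaves in $\Nodes(\alpha)$.

\begin{definition}[HAPOD \cite{hlr}]\label{def:hapod}
Given tolerances $\eps(\alpha)\ge0$, node $\alpha$ computes
$\POD(\Snap_\alpha,\eps(\alpha))=\{(\sigma_j,\varphi_j)\}_{j=1}^{N_\alpha}$ and outputs
\[
 B_\alpha:=[\sigma_1\varphi_1,\dots,\sigma_{N_\alpha}\varphi_{N_\alpha}].
\]
For a leaf, $\Snap_\alpha$ is its block of snapshots.
For any other node, $\Snap_\alpha$ consists of the columns of the outputs of its children.
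We write $A_\alpha$ for the matrix with columns $\Snap_\alpha$, and $P_\alpha$ for the orthogonal projection onto $\ran B_\alpha$.
\end{definition}

To select the tolerances, we attach a small matrix to the modes.

\begin{definition}[States and expired tails]
A \emph{state of size} $m\ge0$ is a pair $(B,M)$.
Here $B=U\Sigma$ with an isometry $U:\R^m\to V$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$,
$\sigma_1\ge\dots\ge\sigma_m>0$, and the \emph{age matrix} $M\in\R^{m\times m}$ is symmetric with $M\succeq I$.

For $0\le r<m$, the index set $\{r+1,\dots,m\}$ is a \emph{tail} with \emph{energy} $\sum_{j>r}\sigma_j^2$.
It is \emph{expired} if
\begin{equation}\label{eq:expired}
 \sum_{j=r+1}^m\|\Sigma Me_j\|^2\ \ge\ 4\sum_{j=r+1}^m\sigma_j^2 .
\end{equation}
To \emph{remove} the tail is to keep only the first $r$ columns of $B$ and the leading $r\times r$ block of $M$.
\end{definition}

\begin{definition}[Adaptive HAPOD]\label{def:adaptive}
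Node $\alpha$ computes the compact SVD $A_\alpha=U\Sigma\Lambda^\top$ and starts from the state
\[
 (U\Sigma,\ \Lambda^\top M^{\mathrm{in}}_\alpha\Lambda).
\]
For a leaf, $M^{\mathrm{in}}_\alpha:=I$.
For a node with children $\beta_1,\dots,\beta_n$ we have $A_\alpha=[B_{\beta_1},\dots,B_{\beta_n}]$
and put $M^{\mathrm{in}}_\alpha:=\diag(M_{\beta_1},\dots,M_{\beta_n})$.
The node then performs finitely many steps of the following kinds.
\begin{description}
 \item[Aging.] Replace $M$ by $M+\theta\Sigma^{-2}$, where $\theta>0$ is such that
 no tail of $(B,M+t\Sigma^{-2})$ is expired for $0\le t<\theta$.
 If the size of the state is $m\geq 1$, this step has the \emph{charge} $\frac43m\theta$.
 \item[Eviction.] Remove an expired tail.
 \item[Plain truncation.] Remove any tail.
\end{description}
The last state is the output $(B_\alpha,M_\alpha)$.
We denote by $c_\alpha(m)$ the total charge of the aging steps of size $m$ at the nodes of $\Nodes(\alpha)$,
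and by $f_\alpha$ the total energy removed by plain truncations at these nodes.
\end{definition}

No step changes a retained mode or singular value.
The result is therefore the HAPOD of Definition~\ref{def:hapod},
where $\eps(\alpha)^2$ is the total energy removed at $\alpha$.
From now on, $\eps(\alpha)$ has this meaning for an adaptive HAPOD.

\subsection{Special Cases: Capped, Budgeted and Incremental Schedules}\label{sc:schedules}

All schedules use the same loop and differ in its stopping condition.
\begin{quote}
While $m>0$ and the stopping condition fails: if some tail is expired, evict the longest expired tail.
Otherwise, age until the first moment at which a tail expires or the stopping condition holds.
\end{quote}
During aging, the left-hand side of \eqref{eq:expired} is an increasing, unbounded quadratic function of $t$.
Expiry times are thus finite and explicit.
Each aging step is followed by an eviction or by the end of the loop, so the loop terminates.

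\paragraph{Capped schedule}
For a given integer $\ell\ge0$, the stopping condition is $m\le\ell$.
Note that the last eviction may leave fewer than $\ell$ modes.

\medskip
The other two schedules are driven by a target error $\eps^*>0$ and a parameter $0\le\omega\le1$. We put
\[
 \delta:=\sqrt{1-\omega^2}\,\eps^*,\qquad b_\alpha:=|\Acc_\alpha|\,\delta^2 .
\]
In both schedules the root computes $\POD(\Snap_\rho,\sqrt{|\Snap|}\,\omega\eps^*)$ by plain truncation, as in \cite{hlr}.

\paragraph{Budgeted schedule}
Fix nonnegative weights $(p_m)_{m\ge1}$ for the sizes and $(q_l)_{l\ge1}$ for the levels, with
\[
 \sum_{m\ge1}p_m+\sum_{l\ge1}q_l\le1 .
\]
Every node $\alpha\ne\rho$ maintains, for the charges incurred so far, the inequalities
\begin{equation}\label{eq:budget}
 \sum_{i=1}^jc_\alpha(i)\le b_\alpha\sum_{i=1}^jp_i\qquad\text{for all }j\ge1 .
\end{equation}
The stopping condition at size $m$ is that equality holds in \eqref{eq:budget} for some $j\ge m$.
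After the loop, the longest tail of energy at most $q_{L(\alpha)}b_\alpha$, if there is one, is removed by plain truncation.

This is well defined. At a leaf the charges start at zero.
At any other node, \eqref{eq:budget} holds initially because both sides are sums over the children.
Aging at size $m$ affects only the inequalities with $j\ge m$.
Among these the smallest slack is attained, since $c_\alpha$ has finite support.

The \emph{default weights}, which contain no information about the tree or the data, are
\begin{equation}\label{eq:default}
 p_m:=\frac1{1+\ln m}-\frac1{1+\ln(m+1)},\qquad q_l:=0 .
\end{equation}

\paragraph{Incremental schedule}
The \emph{incremental tree} with $L$ blocks consists of a chain $\alpha_1,\dots,\alpha_L=\rho$ and $L-1$ side leaves.
The node $\alpha_1$ is a leaf holding the first block.
For $i\ge2$, the children of $\alpha_i$ are $\alpha_{i-1}$ and a side leaf holding the $i$-th block.

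In the incremental schedule, the side leaves perform no steps.
An integer $\kappa$, initially $1$, is passed along the chain.
Each node $\alpha_i\ne\rho$ tries the capped schedule with $\ell=\kappa-1$ and accepts the result if
\begin{equation}\label{eq:accept}
 \sum_mc_{\alpha_i}(m)\le b_{\alpha_i}.
\end{equation}
Otherwise it undoes the trial, including its charges, multiplies $\kappa$ by $4$ and tries again.
Once $\kappa$ exceeds the rank of $A_{\alpha_i}$, a trial adds no charge and is accepted.

\subsection{Main Theorems}\label{sc:main}

The analysis rests on two estimates that hold for every adaptive HAPOD, whatever the schedule.
The charges bound the error from above (Theorem~\ref{thm:error}),
and they bound the best possible error from below (Theorem~\ref{thm:charge}).
All proofs are deferred to Section~\ref{sc:proofs}.

\begin{theorem}\label{thm:error}
At every node $\alpha$ of an adaptive HAPOD,
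\[
 \sum_{s\in\Acc_\alpha}\|s-P_\alpha s\|^2\ \le\sum_{\gamma\in\Nodes(\alpha)}\eps(\gamma)^2\ \le\ f_\alpha+\sum_mc_\alpha(m).
\]
\end{theorem}

The first of these inequalities is \cite[Theorem~3.3]{hlr}.

\begin{theorem}\label{thm:charge}
At every node $\alpha$ of an adaptive HAPOD and for every $k\ge0$,
\[
 \frac3{16}\sum_{m>k}\Bigl(1-\frac km\Bigr)^2c_\alpha(m)\ \le\ \tau_k(\Acc_\alpha).
\]
The inequality is strict if $N_\alpha>k$.
\end{theorem}

For a prescribed number of modes, the two theorems combine directly.

\begin{corollary}\label{cor:cap}
If all nodes of a tree use the capped schedule with the same $\ell$, then $N_\alpha\le\ell$ for all $\alpha$, and
\[
 \sum_{s\in\Snap}\|s-P_\rho s\|^2\le\frac{16}3\Bigl(\frac{\ell+1}{\ell+1-k}\Bigr)^2\tau_k(\Snap)
 \qquad\text{for all }0\le k\le\ell .
\]
\end{corollary}

Frequent Directions has the smaller factor $(\ell+1)/(\ell+1-k)$ \cite{glpw}.
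The point of the corollary is that truncation alone suffices for a factor that is independent of the tree.
Our main result concerns a prescribed error.

\begin{theorem}\label{thm:main}
On every tree and for all data, the budgeted schedule satisfies
\begin{equation}\label{eq:global}
 \frac1{|\Snap|}\sum_{s\in\Snap}\|s-P_\rho s\|^2\le\eps^{*2}
 \qquad\text{and}\qquad
 N_\rho\le\bigl|\MPOD(\Snap,\omega\eps^*)\bigr| .
\end{equation}
At every node $\alpha\ne\rho$ we have
\begin{equation}\label{eq:level}
 N_\alpha\le\bigl|\MPOD(\Acc_\alpha,\sqrt{q_{L(\alpha)}}\,\delta)\bigr|
\end{equation}
and, for all integers $0\le k\le\ell$,
\begin{equation}\label{eq:size}
 \md_k(\Acc_\alpha)^2\le\frac{3\delta^2}{16}\sum_{m=k+1}^{\ell+1}\Bigl(1-\frac km\Bigr)^2p_m
 \quad\Longrightarrow\quad N_\alpha\le\ell .
\end{equation}
In particular, for the default weights \eqref{eq:default},
\begin{equation}\label{eq:explicit}
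 \md_k(\Acc_\alpha)\le\Bigl(1-\frac k{\ell+1}\Bigr)^{3/2}\frac{\delta}{4\,(1+\ln(\ell+2))}
 \quad\Longrightarrow\quad N_\alpha\le\ell ,
\end{equation}
and \eqref{eq:new} holds.
\end{theorem}

\begin{remark}[Relation to the original theorem]
For $p=0$ and $q_1=\dots=q_{L-1}=1/(L-1)$, no aging takes place,
and \eqref{eq:global} and \eqref{eq:level} are the statement of \cite[Theorem~3.5]{hlr}.
On shallow trees, \eqref{eq:old} is the better of the bounds \eqref{eq:old} and \eqref{eq:new}.
If $L$ is known, the average of these weights and the default weights gives both bounds at once,
with $\delta/\sqrt2$ in place of $\delta$.
\end{remark}

\begin{remark}[Decay rates]\label{rem:rates}
In \eqref{eq:new} and \eqref{eq:explicit} one may replace $\md_k(\Acc_\alpha)$ by $d_k(\Snap)$.
Consider $\delta\to0$ with fixed $C,\nu>0$. If $d_k(\Snap)\le Ck^{-\nu}$, then \eqref{eq:new} gives
\[
 N_\alpha=O\bigl((\delta^{-1}\ln\delta^{-1})^{1/\nu}\bigr)
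 \qquad\text{instead of}\qquad O\bigl((\delta^{-1}\sqrt L)^{1/\nu}\bigr).
\]
If $d_k(\Snap)\le Ce^{-\nu k}$, then \eqref{eq:explicit} with $\ell=k$ gives
$N_\alpha\le\nu^{-1}\ln\delta^{-1}+O(\ln\ln\delta^{-1})$.
Here the leading term is the same as in the bound for an exact POD.
\end{remark}

On incremental trees, where the depth is largest, the logarithm can be removed from the bound by Kolmogorov widths.

\begin{theorem}\label{thm:incremental}
For all data, the incremental schedule satisfies \eqref{eq:global} and
\[
 N_{\alpha_i}<16\min\{k\ge1\mid d_k(\Snap)\le\delta/5\}\qquad\text{for }1\le i<L .
\]
\end{theorem}

The last theorem shows how far Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:sharp}
\textup{(a)} For a nonincreasing function $w:\{1,2,\dots\}\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
 \item[\textup{(i)}] $\sum_{k\ge1}w(k)/k<\infty$.
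 \item[\textup{(ii)}] There are constants $a,\eta>0$ such that for every $V$, every tree, all data and every $\eps^*>0$,
 some choice of HAPOD tolerances gives the error bound in \eqref{eq:global} and, for all $\alpha\ne\rho$ and $k\ge1$,
 \[
  \md_k(\Acc_\alpha)^2\le\eta\,w(k)\,\eps^{*2}\quad\Longrightarrow\quad N_\alpha\le ak .
 \]
\end{enumerate}
If \textup{(i)} holds, a budgeted schedule achieves \textup{(ii)} with $a=4$.

\textup{(b)} Consider the incremental tree with $L\ge2$ blocks of $n\le\dim V$ snapshots each.
Suppose that tolerances fixed independently of the snapshots guarantee the error bound in \eqref{eq:global} for all data.
Then there are data and a node $\alpha\ne\rho$ with
\[
 \md_0(\Acc_\alpha)\le5\eps^*/\sqrt L\qquad\text{and}\qquad N_\alpha\ge n/2 .
\]
\end{theorem}

By (a), and up to constants, the logarithm in \eqref{eq:new} can be replaced by any power of it with exponent above $1/2$.
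The exponent $1/2$ is impossible, even for tolerances chosen with full knowledge of the data.
Since $n$ is arbitrary in (b), no tolerances fixed in advance can avoid the factor $\sqrt L$ in \eqref{eq:old}.

\subsection{Algorithmic Benefits}\label{sc:benefits}

\paragraph{No advance knowledge of the tree}
With the default weights, a node other than the root needs only $\delta$ and what it receives from its children.
A simulation can be extended, and finished computations can be merged in any order.
A final basis satisfying \eqref{eq:global} can be extracted at any time by applying the root step to a copy of the current outputs.

\paragraph{Bounded memory and linear work}
Let the snapshots come from a fixed compact subset of $V$, in blocks of bounded size, and fix $\delta>0$.
The widths of a compact set tend to zero.
By Theorem~\ref{thm:incremental}, the number of stored vectors is then bounded independently of $|\Snap|$,
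and the total work is linear in $|\Snap|$. No decay rate is needed for this.

\paragraph{Small overhead}
Each node still performs a single SVD and stores no additional vectors of $V$.
The right singular vectors $\Lambda$ are eigenvectors of the local Gramian, which the method of snapshots computes anyway.
If all local inputs have at most $n$ vectors, the budgeted schedule adds $O(n^3)$ scalar operations
and $O(n^2)$ communicated numbers per node, regardless of $\dim V$.

\paragraph{Compatibility}
Since the result is a HAPOD, statements about arbitrary tolerances remain valid.
An example is the low-rank factorization of the whole snapshot matrix in \cite[Remark~3.8]{hlr},
whose squared Frobenius error is at most $\sum_\gamma\eps(\gamma)^2$.

\subsection{Proofs of Main Theorems}\label{sc:proofs}

We follow two potentials through the tree.

\begin{definition}[Potentials]
For a linear map $B:\R^m\to V$, a symmetric matrix $M\succeq I$ and a finite-dimensional subspace $X\subseteq V$,
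put $Q:=I-P_X$ and
\[
 \Psi(B,M):=\tfrac13\bigl(\|BM\|_F^2-\|B\|_F^2\bigr),\qquad
 \Phi_X(B,M):=\Tr\bigl(QBM^{-1}B^*Q\bigr).
\]
\end{definition}

We have $\Psi\ge0$ because $M^2\succeq I$.
Moreover $\Phi_X=\|QBM^{-1/2}\|_F^2\ge0$, with strict inequality if the rank of $B$ exceeds $\dim X$.
The potential $\Psi$ holds the charges that have not yet been spent on evictions.
The operator $BM^{-1}B^*$ plays the part of a Frequent Directions sketch, but it is never computed.

We begin with the operations other than aging.

\begin{lemma}\label{lem:remove}
\textup{(a)} The initial state of a leaf $\alpha$ has $\Psi=0$ and $\Phi_X=\sum_{s\in\Snap_\alpha}\|Qs\|^2$.

\textup{(b)} At any other node, each potential of the initial state is at most the sum of its values at the outputs of the children.

\textup{(c)} Removing a tail increases neither potential.
If the tail is expired, $\Psi$ decreases by at least the energy of the tail.
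\end{lemma}

\begin{proof}
Part (a) holds because $M=I$ and $BB^*=A_\alpha A_\alpha^*$.

For the other parts, consider any pair $(B,M)$ and an orthogonal matrix $[Z,Z']$ with $\ran(BZ)\perp\ran(BZ')$.
Put $\hat B:=BZ$ and $\hat M:=Z^\top MZ\succeq I$.
The matrix $M^{1/2}Z\hat M^{-1}Z^\top M^{1/2}$ is an orthogonal projection.
Hence $Z\hat M^{-1}Z^\top\preceq M^{-1}$, and
\begin{equation}\label{eq:phi-restrict}
 \Phi_X(\hat B,\hat M)\le\Phi_X(B,M).
\end{equation}
The two terms in $BMZ=\hat B\hat M+BZ'(Z'^\top MZ)$ have orthogonal ranges. Therefore
\[
 \|\hat B\hat M\|_F^2\le\|BMZ\|_F^2=\|BM\|_F^2-\|BMZ'\|_F^2 .
\]
Since $\|\hat B\|_F^2=\|B\|_F^2-\|BZ'\|_F^2$, we obtain
\begin{equation}\label{eq:psi-restrict}
 \Psi(\hat B,\hat M)\le\Psi(B,M)-\tfrac13\bigl(\|BMZ'\|_F^2-\|BZ'\|_F^2\bigr).
\end{equation}

For (b), note that $M^{\mathrm{in}}_\alpha$ is block diagonal.
Each potential of $(A_\alpha,M^{\mathrm{in}}_\alpha)$ therefore equals the sum over the children.
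Apply \eqref{eq:phi-restrict} and \eqref{eq:psi-restrict} to this pair with $Z=\Lambda$, for which $A_\alpha Z'=0$.

For (c), take $Z=[e_1,\dots,e_r]$ and $Z'=[e_{r+1},\dots,e_m]$.
The bracket in \eqref{eq:psi-restrict} is then $\sum_{j>r}(\|\Sigma Me_j\|^2-\sigma_j^2)$.
It is nonnegative because $\|\Sigma Me_j\|\ge\sigma_jM_{jj}\ge\sigma_j$.
Under \eqref{eq:expired} it is at least $3\sum_{j>r}\sigma_j^2$.
\end{proof}

The next lemma is the reason for the form of the criterion \eqref{eq:expired}.

\begin{lemma}\label{lem:aging}
Let $\dim X\le k$. An aging step of size $m$ and charge $c$ increases $\Psi$ by at most $c$, and it does not increase $\Phi_X$.
If $m>k$, it decreases $\Phi_X$ by at least $\frac3{16}(1-k/m)^2c$.
\end{lemma}

\begin{proof}
For $0\le t<\theta$ put $M_t:=M+t\Sigma^{-2}$ and $K:=\Sigma M_t\Sigma^{-1}$. We first show that
\begin{equation}\label{eq:K}
 \|K\|_F^2\le4m .
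\end{equation}
Let $a_0:=\sigma_1^{-2}$ and $a_r:=\sigma_{r+1}^{-2}-\sigma_r^{-2}$ for $1\le r<m$.
Then $a_r\ge0$ and $\sigma_j^{-2}=\sum_{r<j}a_r$. As no tail is expired at time $t$,
\begin{align*}
 \|K\|_F^2=\sum_{j=1}^m\sigma_j^{-2}\|\Sigma M_te_j\|^2
 &=\sum_{r=0}^{m-1}a_r\sum_{j>r}\|\Sigma M_te_j\|^2\\
 &\le4\sum_{r=0}^{m-1}a_r\sum_{j>r}\sigma_j^2=4m .
\end{align*}

The matrices $M_t$ and $K$ are similar, so $\Tr M_t=\Tr K\le\sqrt m\,\|K\|_F\le2m$. Consequently
\[
 \frac{d}{dt}\Psi(B,M_t)=\tfrac23\Tr\bigl((\Sigma M_t)^\top\Sigma^{-1}\bigr)=\tfrac23\Tr M_t\le\tfrac43m .
\]
Integration over $[0,\theta]$ proves the claim about $\Psi$, since $c=\frac43m\theta$.

Next, $\frac d{dt}M_t^{-1}=-M_t^{-1}\Sigma^{-2}M_t^{-1}$ gives
\[
 \frac d{dt}\Phi_X(B,M_t)=-\|QU\Sigma M_t^{-1}\Sigma^{-1}\|_F^2=-\|QUK^{-1}\|_F^2\le0 .
\]
Let $m>k$. The space $\{y\in\R^m\mid Uy\perp X\}$ has dimension at least $m-k$.
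Choose $Y\in\R^{m\times(m-k)}$ with orthonormal columns in this space.
Then $UY$ is an isometry with $(UY)^*QU=Y^\top$, and so $\|Y^\top K^{-1}\|_F\le\|QUK^{-1}\|_F$.
By the Cauchy--Schwarz inequality and \eqref{eq:K},
\[
 m-k=\Tr\bigl(Y^\top K^{-1}KY\bigr)\le\|Y^\top K^{-1}\|_F\,\|KY\|_F\le2\sqrt m\,\|QUK^{-1}\|_F .
\]
Thus $\Phi_X$ decreases by at least $\theta(m-k)^2/(4m)=\frac3{16}(1-k/m)^2c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
At each node, $A_\gamma A_\gamma^*=B_\gamma B_\gamma^*+D_\gamma$ with $D_\gamma\succeq0$ and $\Tr D_\gamma=\eps(\gamma)^2$.
If $\gamma$ is not a leaf, then $A_\gamma A_\gamma^*$ is the sum of $B_\beta B_\beta^*$ over its children $\beta$.
Induction over the tree gives
\begin{equation}\label{eq:cov}
 \sum_{s\in\Acc_\alpha}ss^*=B_\alpha B_\alpha^*+\sum_{\gamma\in\Nodes(\alpha)}D_\gamma\ \succeq\ A_\alpha A_\alpha^* .
\end{equation}
Multiplying the identity by $I-P_\alpha$ and taking the trace yields the first inequality.

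The energy evicted at the nodes of $\Nodes(\alpha)$ is $\sum_{\gamma\in\Nodes(\alpha)}\eps(\gamma)^2-f_\alpha$.
By Lemmas~\ref{lem:remove} and~\ref{lem:aging} and induction over the tree,
\[
 \Psi(B_\alpha,M_\alpha)+\sum_{\gamma\in\Nodes(\alpha)}\eps(\gamma)^2-f_\alpha\le\sum_mc_\alpha(m).
\]
The second inequality follows because $\Psi\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charge}]
Let $X$ attain the minimum in Theorem~\ref{thm:ey} for $\Acc_\alpha$, and use this $X$ at all nodes of $\Nodes(\alpha)$.
By Lemmas~\ref{lem:remove} and~\ref{lem:aging} and induction over the subtree,
\[
 \Phi_X(B_\alpha,M_\alpha)+\frac3{16}\sum_{m>k}\Bigl(1-\frac km\Bigr)^2c_\alpha(m)
 \le\sum_{s\in\Acc_\alpha}\|Qs\|^2=\tau_k(\Acc_\alpha).
\]
The first term is nonnegative, and it is positive if $N_\alpha>k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
We have $f_\rho=0$, and $c_\rho(m)=0$ for $m\le\ell$.
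For $m>\ell$ we have $1-k/m\ge1-k/(\ell+1)$.
Now combine Theorems~\ref{thm:error} and~\ref{thm:charge} at the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The root does not age. Summing \eqref{eq:budget} over its children gives
$\sum_mc_\rho(m)\le|\Snap|\delta^2\sum_mp_m$.
Distinct nodes of the same level have disjoint subtrees, so
\[
 f_\rho\le|\Snap|\,\omega^2\eps^{*2}+|\Snap|\,\delta^2\sum_lq_l .
\]
The error bound in \eqref{eq:global} now follows from Theorem~\ref{thm:error}.

By \eqref{eq:cov} and Theorem~\ref{thm:ey}, we have $\tau_r(\Snap_\alpha)\le\tau_r(\Acc_\alpha)$ for all $r$;
compare \cite[Theorem~3.4]{hlr}.
In any state at $\alpha$, a tail that starts at index $r+1$ therefore has energy at most $\tau_r(\Acc_\alpha)$.
Hence the plain truncations enforce \eqref{eq:level} and the mode bound in \eqref{eq:global}.

To prove \eqref{eq:size}, suppose that $N_\alpha>\ell\ge k$.
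The loop at $\alpha$ then stopped at a size larger than $\ell$,
so \eqref{eq:budget} is an equality for some index $J\ge\ell+1$.
Subtracting from it the inequality with index $j-1$ (trivial for $j=1$) gives
\[
 \sum_{m=j}^Jc_\alpha(m)\ge b_\alpha\sum_{m=j}^Jp_m\qquad\text{for }1\le j\le J .
\]
Put $g_m:=(1-k/m)^2$ for $m>k$ and $g_m:=0$ for $0\le m\le k$. This sequence is nondecreasing.
Multiply the $j$-th inequality by $g_j-g_{j-1}$ and sum over $j$ to obtain
\[
 \sum_{m=1}^Jg_mc_\alpha(m)\ge b_\alpha\sum_{m=1}^Jg_mp_m\ge b_\alpha\sum_{m=k+1}^{\ell+1}g_mp_m .
\]
The strict form of Theorem~\ref{thm:charge} yields
$\tau_k(\Acc_\alpha)>\frac3{16}|\Acc_\alpha|\,\delta^2\sum_{m=k+1}^{\ell+1}g_mp_m$.
This is the negation of the hypothesis in \eqref{eq:size}.

Finally, the default weights sum to one. For $m\le\ell+1$ they satisfy
\[
 p_m=\int_m^{m+1}\frac{dx}{x(1+\ln x)^2}\ge\frac1{(\ell+2)(1+\ln(\ell+2))^2}.
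\]
With $h:=\ell+1-k\le\ell+1$ we also have
\[
 \sum_{m=k+1}^{\ell+1}g_m\ge\frac1{(\ell+1)^2}\sum_{i=1}^hi^2\ge\frac{h^2(h+1)}{3(\ell+1)^2}
 \ge\frac{\ell+2}3\Bigl(\frac h{\ell+1}\Bigr)^3 .
\]
Inserting both estimates into \eqref{eq:size} gives \eqref{eq:explicit}.
For $\ell=2k$ we have $1-k/(\ell+1)>\frac12$, and \eqref{eq:new} follows from $4\cdot2^{3/2}<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incremental}]
By \eqref{eq:accept}, the total charge is at most $|\Snap|\delta^2$. Also $f_\rho\le|\Snap|\omega^2\eps^{*2}$.
Thus \eqref{eq:global} follows as in the previous proof.

Let $k\ge1$, and let $X$ satisfy $\dim X\le k$ and $\|s-P_Xs\|\le\delta/5$ for all $s\in\Snap$.
Let $\kappa^*$ be the power of $4$ with $4k\le\kappa^*<16k$.
An accepted trial keeps fewer than $\kappa$ modes,
so it suffices to show that every trial with $\kappa=\kappa^*$ is accepted.

Write $n_i:=|\Acc_{\alpha_i}|$ and $n_0:=0$, and suppose that $\kappa$ first takes the value $\kappa^*$ at $\alpha_h$.
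Put $X':=X+\ran B_{\alpha_{h-1}}$, or $X':=X$ if $h=1$.
Since $\alpha_{h-1}$ kept fewer than $\kappa^*/4$ modes, $\dim X'\le\kappa^*/2$.

Consider a trial with $\kappa=\kappa^*$ at $\alpha_i$, where $i\ge h$.
Let $c$ be the total charge of this trial and of the accepted trials at $\alpha_h,\dots,\alpha_{i-1}$.
All of them use $\kappa^*$, so their aging steps have size at least $\kappa^*\ge2\dim X'$.
By Lemma~\ref{lem:aging}, these steps together decrease $\Phi_{X'}$ by at least $3c/64$.
On the other hand, $\Phi_{X'}$ vanishes at the output of $\alpha_{h-1}$.
By Lemma~\ref{lem:remove}, each later snapshot adds at most $\delta^2/25$ to it, and no other operation increases it.
Since $\Phi_{X'}\ge0$, we conclude that
\[
 c\le\tfrac{64}{75}(n_i-n_{h-1})\,\delta^2 .
\]
The charge incurred before $\alpha_h$ is at most $n_{h-1}\delta^2$ by \eqref{eq:accept}.
The total is therefore at most $n_i\delta^2$, and the trial is accepted.
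\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Assume (i). By Cauchy condensation, $\zeta:=\sum_{j\ge0}w(2^j)$ is finite.
Fix $\omega<1$ and use the budgeted schedule with $p_{2^{j+2}}:=w(2^j)/\zeta$ for $j\ge0$ and all other weights zero.
If $2^j\le k<2^{j+1}$, then $m:=2^{j+2}$ satisfies $2k<m\le4k$ and $(1-k/m)^2p_m\ge w(k)/(4\zeta)$.
So \eqref{eq:size} with $\ell=4k-1$ gives (ii) with $a=4$ and $\eta=3(1-\omega^2)/(64\zeta)$.

Assume (ii), and let $\eps^*=1$. Fix integers $R\ge\max\{2,4a\}$ and $J\ge1$, and put
\[
 k_j:=2R^{j-1},\qquad n:=R+R^2+\dots+R^J,\qquad E_j:=n\,\eta\,w(k_j).
\]
Take the incremental tree with $J$ blocks and add a new root above $\alpha_J$.
Let block $j$ contain $R^j$ vectors of squared norm $E_j/R^j$, where all vectors of all blocks are mutually orthogonal.
Add $n$ zero vectors to the first block, so that $|\Snap|=2n$.

The blocks before block $j$ span a space of dimension at most $k_j$.
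Hence $\md_{k_j}(\Acc_{\alpha_j})^2\le E_j/n=\eta w(k_j)$,
and the tolerances provided by (ii) give $N_{\alpha_j}\le ak_j\le R^j/2$.
The final space lies in the orthogonal sum of $\ran B_{\alpha_j}$ and the span of the later blocks.
For $s$ in block $j$, this implies $\|P_\rho s\|\le\|P_{\alpha_j}s\|$.
By Bessel's inequality, the sum of $\|P_{\alpha_j}s\|^2$ over block $j$ is at most $N_{\alpha_j}E_j/R^j\le E_j/2$.
So block $j$ contributes at least $E_j/2$ to the squared error.
The error bound now gives $\sum_{j\le J}E_j/2\le2n$, that is, $\sum_{j\le J}w(k_j)\le4/\eta$.
As $J$ is arbitrary and $w$ is nonincreasing,
\[
 \sum_{k\ge2}\frac{w(k)}k\le\sum_{j\ge1}(k_{j+1}-k_j)\frac{w(k_j)}{k_j}\le\frac{4(R-1)}\eta .
\]

(b) Let $\eps_i$ be the larger of the tolerances at $\alpha_i$ and at the leaf holding block $i$.
First let each block $i$ consist of one vector of norm $\eps_i$ and $n-1$ zero vectors.
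By induction, no $\alpha_i$ outputs a mode. The error guarantee then forces $\sum_i\eps_i^2\le Ln\,\eps^{*2}$.
There are $\lfloor L/2\rfloor\ge L/3$ indices with $L/2\le i<L$, so one of them has $\eps_i^2\le3n\,\eps^{*2}$.

For this $i$, let block $i$ consist of $n$ orthogonal vectors of squared norm $12\eps^{*2}$, and let all other snapshots be zero.
The leaf holding block $i$ and the node $\alpha_i$ each discard at most $n/4$ of these $n$ modes.
Thus $N_{\alpha_i}\ge n/2$, whereas $\md_0(\Acc_{\alpha_i})^2=12\eps^{*2}/i\le24\eps^{*2}/L$.
\end{proof}

\section{Analytical Examples}\label{sc:examples}

We illustrate the results by two examples that can be evaluated by hand. No numerical experiments are reported.

\subsection{Incremental Compression with Algebraic Decay}\label{sc:ex-decay}

Let $\nu,\delta>0$ and $L\ge2$, and let $n$ be a power of two with $(n+1)^{-2\nu}\le\delta^2/(L-1)$.
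Take orthonormal vectors $v_1,\dots,v_n$ and a Hadamard matrix $H\in\{\pm1\}^{n\times n}$.
Let each of the $L$ blocks of the incremental tree consist of the vectors
\[
 s_i=\sum_{j=1}^nH_{ij}\bigl(j^{-2\nu}-(j+1)^{-2\nu}\bigr)^{1/2}v_j,\qquad1\le i\le n .
\]
The POD modes of a block are the $v_j$. For a single block and for $\Snap$ we have
\[
 \md_k^{\,2}=d_k^2=(k+1)^{-2\nu}-(n+1)^{-2\nu},\qquad0\le k\le n .
\]
With the tolerances of \cite[Theorem~3.5]{hlr}, the bound \eqref{eq:old} is an equality at the leaf $\alpha_1$, and therefore
\[
 N_{\alpha_1}\ge\Bigl(\frac{L-1}{2\delta^2}\Bigr)^{1/(2\nu)}-1 .
\]
The incremental schedule has the same guarantees \eqref{eq:global}.
By Theorem~\ref{thm:incremental}, it keeps fewer than $16\lceil(5/\delta)^{1/\nu}\rceil$ modes
at each of $\alpha_1,\dots,\alpha_{L-1}$, for every $L$.

\subsection{A Weak but Recurring Direction}

Let $x,y$ be orthonormal and let $n>h\ge2$ be integers.
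Feed the snapshot $\sqrt h\,y$ and then $n$ copies of $x$ into the incremental tree, one at a time.
Truncation to rank one discards every copy of $x$. Its squared error is $n$, while $\tau_1(\Snap)=h$.

Now use the capped schedule with $\ell=1$. For $1\le i\le h$, the aging step after the $i$-th copy of $x$ has
\[
 \Sigma^2=\diag(h,1),\qquad M_t=\diag\Bigl(1+\frac{i-1+t}h,\ 1+t\Bigr).
\]
No tail is expired for $t<1$. At $t=1$ the tail $\{2\}$ expires, and the tail $\{1,2\}$ expires with it exactly if $i=h$.
So the first $h-1$ copies of $x$ are evicted alone, and the $h$-th copy is evicted together with $y$.
All later copies accumulate in a single mode.
The final space is spanned by $x$, and the squared error is the optimal value $h$.
The gain comes from the one step that truncates more than the cap requires.

\section{Conclusion}

The dependence of the HAPOD mode bounds on the depth of the tree is caused by fixing the local tolerances in advance.
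When the tolerances are selected from the age of the modes, the same truncation algorithm keeps its final guarantees,
and its intermediate sizes are bounded in terms of the approximability of the data alone.
The remaining loss is described, up to constants, by the condition $\sum_kw(k)/k<\infty$.
We have not optimized the constants or studied rounding errors.
It also remains open whether a bound by Kolmogorov widths without a logarithm,
as in Theorem~\ref{thm:incremental}, can be achieved on all trees without knowing the rank.

\end{document}
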